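# Variational Sets of Perturbation Maps without a Compact Base and Applications to Quasianalytic Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh and Khanh gave conditions under which the variational sets of a feasible-value map and of its perturbation map have the same minima, assuming that the ordering cone has a compact base. We replace this assumption by a weaker compactness property of the values of the map. We also obtain a formula that needs neither of their two qualification conditions, after an explicit exceptional set is removed. The compactness property holds for every closed convex pointed cone in a Banach space if the objective is a quasianalytic, for instance real-analytic, function of finitely many variables ranging in a compact set. This is sharp: our formula holds for all such problems with closed feasible sets and objectives in a given Denjoy–Carleman class if and only if the cone has a compact base or the class is quasianalytic.

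**Keywords** Vector optimization · Sensitivity analysis · Perturbation maps · Variational sets · Quasianalytic classes · Resolution of singularities

**Mathematics Subject Classification:** 90C31, 49J53, 90C29, 26E10

## 1 Introduction

In a parametric vector optimization problem, each parameter $u$ determines a set $F(u)$ of feasible values. The perturbation map $G(u)=\operatorname{Min}_K F(u)$ selects those that are minimal for an ordering cone $K$. Since $G$ is rarely known explicitly, one tries to read its derivatives from those of $F$.

Tanino [2], Shi [3], and Kuk, Tanino and Tanaka [4] did this for contingent derivatives. Anh and Khanh [1] did it for the higher-order variational sets of Khanh and Tuan [5]. Write $T(F)$ for a variational set of $F$, of any order and either type, and $T^\infty(F)$ for the corresponding singular variational set. The main result of [1], Theorem 4.1 there, is the equality

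$$\operatorname{Min}_K T(F)=\operatorname{Min}_K T(G). \tag{1}$$

It assumes that $K$ has a compact convex base, that $F$ has the domination property around the reference parameter, and that one of the following holds:

- **(A1)** $T(F+K)$ has the domination property;
- **(A2)** $T^\infty(F)\cap(-K)=\{0\}$.

Later, Tung [6] studied variational sets of proper perturbation maps, using a variational compactness notion for maps. Le and Pham [7] considered $\tau^w$-contingent derivatives in Banach spaces. Bao and Cao [8] recently obtained second-order formulas in Euclidean spaces.

The compact base is a severe restriction: it excludes the positive cones of $C[0,1]$, $\ell^p$ and $L^p[0,1]$. We know of no earlier result that removes it through the regularity of the objective function, with no rank condition on its derivative. The aim of this paper is to do so, and to find how much regularity is needed. We prove the following for closed convex pointed cones.

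First, the compact base can be replaced by *conical $K$-compactness* of the efficient values, which is automatic when a compact base exists. If the feasible values have this property, domination can be replaced by closedness of the sets $F(u)$. In both cases, without (A1) or (A2),

$$\operatorname{Min}_K T(F)\setminus R=\operatorname{Min}_K T(G)\setminus R=\operatorname{Min}_K T(F+K). \tag{2}$$

Here $R$ consists of the starting points of the $K$-decreasing half-lines in $T(F+K)$. Under (A1) or (A2) we recover (1) (Theorem 4.1).

Second, let the objective be a quasianalytic Banach-space-valued function of finitely many variables, whose feasible ranges are closed subsets of a fixed compact set. Then these conclusions hold for *every* $K$ (Theorem 5.1).

Third, for a fixed cone $K\neq\{0\}$ and a fixed Denjoy–Carleman class, (2) holds for all problems of this form with objective in the class exactly when $K$ has a compact base or the class is quasianalytic. The same is true of (1) under (A2) (Theorem 5.2). In particular, $C^\infty$ or Gevrey smoothness never replaces a compact base.

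The normalization of unbounded difference quotients in Sect. 3 follows [1–3]. Our compactness condition is related in spirit to the directional compactness of [9] and to the recession methods of [10]. Writing a function-valued analytic map, after desingularization, as a monomial times a nonvanishing map is a device of Watanabe's singular learning theory [11]. Our version for quasianalytic maps into Banach spaces rests on the resolution theorem of Bierstone and Milman [12]. Resolution of quasianalytic ideals that need not be finitely generated appears in [13].

Sect. 2 collects the tools. Sect. 3 treats conical compactness and profile maps, Sect. 4 perturbation and weak perturbation maps, and Sect. 5 constrained problems. Sect. 6 contains final comments.

## 2 Preliminaries

Let $U$ and $Y$ be real normed spaces and $\mathbb S$ the unit sphere of $Y$. For $A\subseteq Y$ put $\operatorname{cone}A=\mathbb R_+A$. For $F:U\rightrightarrows Y$ and $N\subseteq U$ put $F(N)=\bigcup_{u\in N}F(u)$. The letters $C$ and $K$ denote closed convex pointed cones in $Y$, except that $K$ need not be pointed in Theorem 4.2. We set

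$$\operatorname{Min}_C A=\{a\in A: A\cap(a-C)=\{a\}\},\qquad \operatorname{WMin}_K A=\{a\in A: A\cap(a-\operatorname{int}K)=\emptyset\}.$$

The set $A$ has the *domination property* if $A\subseteq\operatorname{Min}_C A+C$. It has the *weak domination property* if $A\subseteq \operatorname{WMin}_K A+(\operatorname{int}K\cup\{0\})$. By Zorn's lemma, compact sets have the domination property.

A cone $C\ne\{0\}$ has a compact convex base if and only if $C\cap\mathbb S$ is compact. Necessity is clear. Conversely, each point of $C\cap\mathbb S$ admits a continuous linear functional that is positive at that point and nonnegative on $C$. If $C\cap\mathbb S$ is compact, a finite sum $\ell$ of these is positive on $C\cap\mathbb S$, and $C\cap\ell^{-1}(1)$ is a compact convex base.

Following [12, Sect. 3], a *quasianalytic class* $\mathcal C$ assigns to each open set $\Omega\subseteq\mathbb R^d$, for each $d$, an algebra $\mathcal C(\Omega)\subseteq C^\infty(\Omega)$ with the following properties.

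- It contains the polynomials and is closed under composition, differentiation, division by a coordinate and local inversion.
- If $\Omega$ is connected, a function in $\mathcal C(\Omega)$ whose Taylor series at one point is zero vanishes identically.

If $Y$ is a Banach space, we call $f:\Omega\to Y$ *quasianalytic* if $f$ is $C^\infty$ and all the functions $\ell\circ f$, $\ell\in Y^*$, belong to one quasianalytic class.

Let $M=(M_j)_{j\ge0}$ be a positive logarithmically convex sequence. A $C^\infty$ map $f:\Omega\to Y$ belongs to the *Denjoy–Carleman class* $C^M$ if, on each compact subset of $\Omega$, there are constants $c,\gamma$ with $\|\partial^\alpha f\|\le c\gamma^{|\alpha|}|\alpha|!\,M_{|\alpha|}$ for all $\alpha$. The class is called quasianalytic if

$$\sum_{j\ge0}\frac{M_j}{(j+1)M_{j+1}}=\infty. \tag{3}$$

In that case its members are quasianalytic in the above sense [12, Sect. 4]. The choice $M_j=1$ gives the real-analytic maps. The Gevrey sequences $M_j=(j!)^s$, $s>0$, violate (3).

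We use two known results.

**Lemma 2.1** ([12, Theorem 5.9]) *Let $\mathcal C$ be a quasianalytic class, and let $g_1,\dots,g_q\in\mathcal C(\Omega)$ have germs at $a\in\Omega$ that are not all zero. Then there are an open neighborhood $\Omega'$ of $a$, a $\mathcal C$-manifold $Z$ and a proper surjective $\mathcal C$-map $\sigma:Z\to\Omega'$ (a finite composite of blowings-up) with the following property. At each $b\in Z$, in suitable $\mathcal C$-coordinates $\zeta$ centered at $b$, the germs of the $g_j\circ\sigma$ generate the same ideal as a monomial $\zeta^\beta$.*

**Lemma 2.2** ([14, Theorem 1.3.5]) *Let $a_0\ge a_1\ge\dots>0$ have a finite sum $a$. There is a nonnegative $\chi\in C^\infty(\mathbb R)$, supported in $[0,a]$, with $\int\chi=1$ and $|\chi^{(j)}|\le 2^j/(a_0\cdots a_j)$ for all $j\ge0$.*

## 3 Variational Sets of Set-Valued Maps

Fix $u_0\in U$, an integer $m\ge1$, and $y_0,v_1,\dots,v_{m-1}\in Y$. To treat both types of variational sets at once, put, for $t,h>0$,

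$$\Phi_{t,h}(y)=t^{1-m}\Big(h(y-y_0)-\sum_{i=1}^{m-1}t^{i-1}v_i\Big).$$

**Definition 3.1** ([1, 5]) Let $F:U\rightrightarrows Y$. An *$F$-sequence* is a sequence $z_n\in\Phi_n(F(u_n))$, where $u_n\to u_0$, $\Phi_n=\Phi_{t_n,h_n}$ and $t_n\to0^+$. For type 1 we require $h_n=1/t_n$, while for type 2 the $h_n>0$ are arbitrary.

The *variational set* $T(F)$ consists of the limits of convergent $F$-sequences. The *singular variational set* $T^\infty(F)$ consists of the limits of sequences $\lambda_nz_n$, where $(z_n)$ is an $F$-sequence and $\lambda_n\to0^+$.

In the notation of [1], $T(F)$ is $V^m(F,u_0,y_0,v_1,\dots,v_{m-1})$ for type 1 and $W^m(F,u_0,y_0,v_1,\dots,v_{m-1})$ for type 2. Likewise, $T^\infty$ is $V^{\infty(m)}$ or $W^{\infty(m)}$. Each $\Phi_n$ has the form

$$\Phi_n(y)=\rho_n(y-e_n),\qquad \rho_n>0,\quad e_n\in E_0:=\operatorname{span}\{y_0,v_1,\dots,v_{m-1}\}. \tag{4}$$

Hence $\Phi_n$ commutes with adding $C$ and with taking minima.

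By diagonal selection, for every sequence $w_j\in T(F)$ there is an $F$-sequence with $z_j-w_j\to0$. In particular, $T(F)$ is closed. We put

$$R_C(F)=\{v\in Y:\ v-\mathbb R_+k\subseteq T(F+C)\ \text{for some }k\in C\setminus\{0\}\}.$$

Both $T(F+C)$ and $R_C(F)$ are stable under adding elements of $C$. No point of $R_C(F)$ is minimal in $T(F+C)$.

**Definition 3.2** A set $A\subseteq Y$ is *conically $C$-compact* if the following holds for each finite-dimensional subspace $E\subseteq Y$. Every sequence

$$d_n=\frac{a_n-e_n}{\|a_n-e_n\|},\qquad a_n\in A,\ e_n\in E,\ a_n\ne e_n,$$

with $\operatorname{dist}(d_n,-C)\to0$ has a convergent subsequence.

This property passes to subsets. It can come either from the cone or from the set.

**Proposition 3.1**

(i) *If $C$ has a compact convex base, every subset of $Y$ is conically $C$-compact.*

(ii) *Let $Y$ be a Banach space, $f:\Omega\subseteq\mathbb R^d\to Y$ quasianalytic, and $Q\subseteq\Omega$ compact. Then*

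$$\{f(\xi)/\|f(\xi)\|:\ \xi\in Q,\ f(\xi)\ne0\}$$

*is relatively compact. Moreover, $f(Q)$ is conically $C$-compact for every $C$.*

*Proof* (i) Unit vectors whose distance to $-C$ tends to zero approach the compact set $-C\cap\mathbb S$.

(ii) Let $\xi_n\in Q$ with $f(\xi_n)\neq0$. We may assume that $\xi_n\to a\in Q$.

The Taylor series at $a$ of the functions $\ell\circ f$, $\ell\in Y^*$, generate an ideal $J$ in the ring of formal power series. This ring is Noetherian, so $J$ is generated by the series of finitely many functions $\ell_1\circ f,\dots,\ell_q\circ f$. Also $J\ne0$, since otherwise quasianalyticity would make $f$ vanish on the component of $\Omega$ containing $a$.

Apply Lemma 2.1 to these $q$ functions. As $\sigma$ is proper and surjective, after passing to a subsequence we have $\xi_n=\sigma(\zeta_n)$ with $\zeta_n\to b$ and $\sigma(b)=a$. Work on a cube centered at $b=0$ in the coordinates of that lemma, and put $g=f\circ\sigma$.

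Fix $\ell\in Y^*$. By substitution of formal series, the Taylor series of $\ell\circ g$ at $0$ lies in the ideal generated by those of the $\ell_j\circ g$. It is therefore a multiple of $\zeta^\beta$. Thus, for $r<\beta_i$, the restriction of $\partial_i^r(\ell\circ g)$ to the $i$th coordinate hyperplane of the cube has zero Taylor series at the origin. By quasianalyticity this restriction vanishes.

Since $\ell$ is arbitrary, $\partial_i^rg$ vanishes on that hyperplane for all $r<\beta_i$. Taylor's formula with integral remainder, applied successively in each variable with $\beta_i>0$, gives

$$g(\zeta)=\zeta^\beta\psi(\zeta)$$

with a continuous $Y$-valued map $\psi$.

The monomial belongs to the ideal generated by the germs $\ell_j\circ g$. So there are continuous functions $c_j$ near $0$ with

$$\zeta^\beta=\sum_jc_j(\zeta)\,\ell_j(g(\zeta))=\zeta^\beta\sum_jc_j(\zeta)\,\ell_j(\psi(\zeta)).$$

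By continuity $\sum_jc_j(0)\ell_j(\psi(0))=1$, and hence $\psi(0)\neq0$. Therefore

$$f(\xi_n)/\|f(\xi_n)\|=\pm\psi(\zeta_n)/\|\psi(\zeta_n)\|$$

has a convergent subsequence. This proves the first assertion.

Now let $d_n$ be as in Definition 3.2 with $A=f(Q)$. If $(e_n)$ is bounded, apply the first assertion to the quasianalytic map $(\xi,e)\mapsto f(\xi)-e$ on $\Omega\times E$. Otherwise $\|e_n\|\to\infty$ along a subsequence. Then $d_n+e_n/\|e_n\|\to0$, and we use the compactness of $E\cap\mathbb S$. □

**Lemma 3.1** *Let $F(N)$ be conically $C$-compact for a neighborhood $N$ of $u_0$. Let $(z_n)$ be an $F$-sequence with $\operatorname{dist}(z_n,v-C)\to0$. If $(z_n)$ has no convergent subsequence, then $v\in R_C(F)$ and $T^\infty(F)\cap(-C)$ contains a unit vector.*

*Proof* Choose $k_n\in C$ with $z_n+k_n\to v$, and put $r_n=\|z_n-v\|$. For large $n$, $r_n$ is bounded away from zero. By (4), the vectors $d_n=(z_n-v)/r_n$ have the form in Definition 3.2, with $E=E_0+\mathbb Rv$. Moreover, $d_n+k_n/r_n\to0$. Hence, along a subsequence, $d_n\to-k$ and $k_n/r_n\to k$ for some $k\in C\cap\mathbb S$.

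Since $z_n=v+r_nd_n$ has no convergent subsequence, $r_n\to\infty$. Thus $z_n/r_n\to-k$, and $-k\in T^\infty(F)$. For each $s\ge0$, the points

$$z_n+(1-s/r_n)k_n$$

form, for large $n$, an $(F+C)$-sequence converging to $v-sk$. So $v\in R_C(F)$. □

**Proposition 3.2** *Let $F(N)$ be conically $C$-compact for a neighborhood $N$ of $u_0$. Put $P=T(F+C)$ and $R=R_C(F)$. Then*

(i) $\operatorname{Min}_CP\subseteq T(F)$;

(ii) $P\setminus R\subseteq\operatorname{Min}_CP+C$;

(iii) *if $T^\infty(F)\cap(-C)\subseteq\{0\}$, then $R=\emptyset$.*

*Proof* Call $v\in P$ *regular* if every $F$-sequence with $\operatorname{dist}(z_n,v-C)\to0$ has a convergent subsequence. By Lemma 3.1, all points of $P\setminus R$ are regular. Under the hypothesis of (iii), all points of $P$ are regular.

For regular $v$, the set $D(v)=T(F)\cap(v-C)$ is nonempty, by the definition of $P$. It is also compact. Indeed, given $w_j\in D(v)$, take an $F$-sequence with $z_j-w_j\to0$. A subsequence converges, and its limit lies in $D(v)$.

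(i) If $v\in\operatorname{Min}_CP$, then $v\notin R$ and $\emptyset\ne D(v)\subseteq P\cap(v-C)=\{v\}$.

(ii) Let $v\in P\setminus R$, and choose $w\in\operatorname{Min}_CD(v)$. Any $p\in P\cap(w-C)$ lies outside $R$, because $R+C\subseteq R$. So there is $w'\in D(p)\subseteq D(v)$. Minimality gives $w'=w$, and pointedness then gives $p=w$. Thus $w\in\operatorname{Min}_CP$ and $v\in w+C$.

(iii) Suppose that $v-\mathbb R_+k\subseteq P$ with $k\in C$. Choose $w_j\in D(v-jk)\subseteq D(v)$. This sequence is bounded, and $(v-w_j)/j-k\in C$. In the limit $-k\in C$, so $k=0$. □

## 4 Variational Sets of Perturbation Maps

For $F:U\rightrightarrows Y$, the perturbation map and the weak perturbation map are

$$G(u)=\operatorname{Min}_KF(u),\qquad S(u)=\operatorname{WMin}_KF(u).$$

**Theorem 4.1** *Let $y_0\in G(u_0)$. Suppose that, for some neighborhood $N$ of $u_0$, either*

(a) *$F(u)$ has the domination property for all $u\in N$, and $G(N)$ is conically $K$-compact; or*

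(b) *$F(u)$ is closed for all $u\in N$, and $F(N)$ is conically $K$-compact.*

*Put $R=R_K(F)$. Then, for every order and both types,*

$$\operatorname{Min}_K T(F)\setminus R=\operatorname{Min}_K T(G)\setminus R=\operatorname{Min}_K T(F+K).$$

*If (A1) or (A2) also holds, then*

$$\operatorname{Min}_K T(F)=\operatorname{Min}_K T(G)=\operatorname{Min}_K T(F+K),\qquad T(F+K)=T(G)+K.$$

*Proof* Put $P=T(F+K)$. We first show that

$$\operatorname{Min}_KP\subseteq T(G),\qquad P\setminus R\subseteq\operatorname{Min}_KP+K,\qquad \text{(A2)}\Rightarrow R=\emptyset. \tag{5}$$

In case (a), $F+K=G+K$ on $N$, so $P$ and $R$ are unchanged when $F$ is replaced by $G$. As $T^\infty(G)\subseteq T^\infty(F)$, Proposition 3.2 applied to $G$ gives (5).

In case (b), Proposition 3.2 applied to $F$ gives the last two assertions. For the first, let $v\in\operatorname{Min}_KP$. By Proposition 3.2(i), there is an $F$-sequence $z_n=\Phi_n(y_n)\to v$ with $y_n\in F(u_n)$ and $u_n\in N$. Consider the nonempty closed sets

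$$D_n=\Phi_n(F(u_n))\cap(z_n-K).$$

Any selection $z_n'\in D_n$ is an $F$-sequence with $\operatorname{dist}(z_n',v-K)\to0$. Since $v\notin R$, Lemma 3.1 shows that each of its subsequences has a further convergent subsequence. The limit lies in $P\cap(v-K)=\{v\}$. So every selection converges to $v$, that is,

$$\sup_{z\in D_n}\|z-v\|\to0. \tag{6}$$

Fix $n$ so large that $D_n$ is bounded. For $z\in D_n$ we have $z-z_n=\rho_n(y-y_n)\in-K$ with $y\in F(N)$. By Definition 3.2 with $E=\mathbb Ry_n$, the directions of the nonzero vectors $z-z_n$ form a relatively compact set. Hence $D_n$ is compact and has a minimal point. That point is minimal in $\Phi_n(F(u_n))$, so it belongs to $\Phi_n(G(u_n))$. By (6), $v\in T(G)$. This completes the proof of (5).

Now let $B$ be $T(F)$ or $T(G)$. Since $\operatorname{Min}_KP\subseteq B\subseteq P$, we have

$$\operatorname{Min}_KB\cap(\operatorname{Min}_KP+K)=\operatorname{Min}_KP. \tag{7}$$

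Together with (5) and $R\cap\operatorname{Min}_KP=\emptyset$, this gives $\operatorname{Min}_KB\setminus R=\operatorname{Min}_KP$.

Under (A1) we have $P=\operatorname{Min}_KP+K$, and by (5) the same holds under (A2). The remaining assertions then follow from (5) and (7). □

By Proposition 3.1(i), case (a) contains [1, Theorem 4.1]. Without (A1) or (A2), the set $R$ cannot be omitted, even in the plane.

**Example 4.1** Let $U=\mathbb R$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $m=1$, $u_0=0$, $y_0=0$, and

$$F(u)=\{(u^2,-u^2),\ (u^2-|u|,-u^2)\}.$$

Then $T(G)=\mathbb R_+(-1,0)$ and $T(F)=T(G)\cup\mathbb R_+(1,-1)$. Hence $\operatorname{Min}_KT(G)=\emptyset$, whereas $\operatorname{Min}_KT(F)=\{(s,-s):s>0\}$. Here $R=\mathbb R^2$.

We turn to weak minima. As in [1], $F$ has a *proto-variational set of type 1* if each $v\in T(F)$ is the limit of an $F$-sequence along any prescribed $t_n\to0^+$ and $u_n\to u_0$ with $F(u_n)\neq\emptyset$. The next theorem contains [1, Theorems 4.2 and 4.3] and adds the alternative (B3).

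**Theorem 4.2** *Let $K\ne Y$ be a closed convex cone with nonempty interior, $\hat K\subseteq\operatorname{int}K\cup\{0\}$ a closed convex cone, and $y_0\in S(u_0)$. Suppose that $F(u)\subseteq S(u)+\hat K$ on a neighborhood $N$ of $u_0$, and that $S(N)$ is conically $\hat K$-compact. Assume one of the following:*

- (B1) *$T(F+\hat K)$ has the weak domination property;*
- (B2) $T^\infty(F)\cap(-\hat K)=\{0\}$;
- (B3) $T(F+K)\ne Y$.

*Then $\operatorname{WMin}_KT(F)=\operatorname{WMin}_KT(S)$. For type 1, if $F$ also has a proto-variational set, then $T(S)=\operatorname{WMin}_KT(F)$.*

*Proof* The cone $\hat K$ is pointed, and $P:=T(F+\hat K)=T(S+\hat K)$. We apply Proposition 3.2 to $S$ with $C=\hat K$. It gives $\operatorname{WMin}_KP\subseteq\operatorname{Min}_{\hat K}P\subseteq T(S)$. Under (B1), it follows that

$$T(S)\subseteq T(F)\subseteq P\subseteq T(S)+(\operatorname{int}K\cup\{0\}). \tag{8}$$

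Under (B2), $R_{\hat K}(S)=\emptyset$ by Proposition 3.2(iii). This set is also empty under (B3), since a half-line $v-\mathbb R_+k\subseteq P$ with $k\in\operatorname{int}K$ would give $T(F+K)\supseteq v-\mathbb R_+k+K=Y$. In these two cases, (8) follows from Proposition 3.2(i) and (ii).

By (8), a weak minimum of $T(F)$ belongs to $T(S)$ and is weakly minimal there. Also by (8), $T(F)+\operatorname{int}K=T(S)+\operatorname{int}K$, so a weak minimum of $T(S)$ is one of $T(F)$.

Finally, the proto-variational hypothesis gives $T(S)\subseteq\operatorname{WMin}_KT(F)$ by [1, Proposition 4.1]. The reverse inclusion has just been proved. □

If $A$ is conically $K$-compact, so is $\operatorname{cone}A+E$ for every finite-dimensional subspace $E$, directly from Definition 3.2. Thus Theorem 4.1 covers all maps with the domination property whose efficient values lie in such a set. The next result shows that this is true for no other $A$.

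**Theorem 4.3** *Suppose that $A\subseteq Y$ is not conically $K$-compact. Then there are a finite-dimensional subspace $E$ and a map $F:\mathbb R\rightrightarrows Y$ with compact convex values such that $F(0)=\{0\}$, $G(\mathbb R)\subseteq\operatorname{cone}A+E$, and the following holds.*

*For $u_0=0$, $y_0=v_1=\dots=v_{m-1}=0$, every $m$ and both types, (A2) is satisfied and $R_K(F)=\emptyset$, but $\operatorname{Min}_KT(F)$ is a half-line and $T(G)=\{0\}$. In particular, (1) and (2) both fail.*

*Proof* Take unit vectors $d_n$ as in Definition 3.2, for a subspace $E'$, with no convergent subsequence. Choose $k_n\in K$ with $d_n+k_n\to0$.

The space $Y$ is infinite-dimensional, so $\mathbb S$ is connected. It cannot be the union of the disjoint closed sets $K\cap\mathbb S$ and $-K\cap\mathbb S$. Fix $y\in\mathbb S\setminus(K\cup-K)$ and $0<\delta<\operatorname{dist}(y,-K)$. Note that $\delta<1$.

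Let $b_n:\mathbb R\to[0,2^{-n}]$ be any nonzero function vanishing outside $I_n=(\frac1{n+1},\frac1n)$. Define

$$f(x,u)=\sum_{n\ge1}b_n(u)\,(y+\delta d_n+x\delta k_n),\qquad F(u)=f([0,1],u). \tag{9}$$

Then $G(u)=\{f(0,u)\}\subseteq\operatorname{cone}A+E$, where $E=E'+\mathbb Ry$. In this setting $\Phi_n$ is multiplication by $\rho_n>0$, and every positive sequence $\rho_n\to\infty$ is admissible for both types.

Let $w\ne0$ be a limit of positive multiples of $f(x_j,u_j)$, where $x_j\in[0,1]$ and $u_j\to0$. Then

$$s_j\big(y+\delta(1-x_j)d_{n_j}+o(1)\big)\to w$$

for some $s_j>0$ and $n_j\to\infty$. The bracket is bounded and bounded away from zero, so we may assume that $s_j\to s\in(0,\infty)$. Consequently $(1-x_j)d_{n_j}$ converges. As $(d_n)$ has no convergent subsequence, $x_j\to1$ and $w=sy$. It follows that $T(G)=\{0\}$ and $T(F)\cup T^\infty(F)\subseteq\mathbb R_+y$. In particular, (A2) holds.

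Conversely, choose $u_n$ with $b_n(u_n)>0$. For $s>0$, the numbers $\rho_n=s/b_n(u_n)$ tend to infinity and $\rho_nf(1,u_n)\to sy$. So $T(F)=\mathbb R_+y$. All its points are minimal, because $y\notin K\cup-K$.

It remains to show that $R_K(F)=\emptyset$. The set $T(F+K)=T(G+K)$ is a closed cone. If it contained a half-line $v-\mathbb R_+k$ with $k\in K\setminus\{0\}$, it would contain $-k$. Then

$$s_j(y+\delta d_{n_j})+\kappa_j\to-k$$

for some $s_j\ge0$ and $\kappa_j\in K$. Since $-k\notin K$, the $s_j$ are eventually bounded away from zero. Hence $y+\delta d_{n_j}+(\kappa_j+k)/s_j\to0$. This gives $\operatorname{dist}(y,-K)\le\delta$, a contradiction. □

## 5 Applications to Constrained Vector Optimization

Let $Y$ be a Banach space, $W$ and $U$ normed spaces, and $X:U\rightrightarrows W$. We consider the problem

$$\operatorname{Min}_K\ f(p(x,u))\quad\text{subject to }x\in X(u), \tag{10}$$

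where $p:W\times U\rightrightarrows\mathbb R^d$ and $f:\Omega\to Y$, with $\Omega\subseteq\mathbb R^d$ open. Put $H(u)=f(p(X(u),u))$. From now on, $G$, $S$, $R$, (A1), (A2) and formulas (1) and (2) refer to $H$ in place of $F$. Our only assumption on $p$ and $X$ is the following.

**(Q)** There are a compact set $Q\subseteq\Omega$ and a neighborhood $N$ of $u_0$ such that $p(X(u),u)$ is a closed subset of $Q$ for each $u\in N$.

Thus $p$ and $X$ may be nonsmooth and discontinuous. In the basic case, $W$ and $U$ are finite-dimensional, $\Omega=W\times U$, $p(x,u)=(x,u)$, and $X$ is closed-valued and locally bounded.

**Theorem 5.1** *Let $K$ be any closed convex pointed cone, let $f$ be quasianalytic, and assume (Q).*

(i) *All conclusions of Theorem 4.1 hold for $H$ at every $y_0\in G(u_0)$. Theorem 4.2 holds for $H$ with its conical compactness assumption deleted.*

(ii) *Add an arbitrary term $q(u)\in Y$ to the objective of (10), and define $H$, $G$ and $R$ accordingly. At every $y_0\in G(u_0)$ one still has*

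$$\operatorname{Min}_KT(H)\setminus R=\operatorname{Min}_KT(G)\setminus R.$$

*Under (A2), one has $\operatorname{Min}_KT(H)=\operatorname{Min}_KT(G)$.*

*Proof* In both parts $H(u)$ is compact for $u\in N$, so it has the domination property.

(i) Since $H(N)\subseteq f(Q)$, Proposition 3.1(ii) supplies the required conical compactness.

(ii) Let $z_n\in\Phi_n(H(u_n))$ be an $H$-sequence converging to $v$. Choose $z_n'\in\Phi_n(G(u_n))$ with $k_n:=z_n-z_n'\in K$. If $k_n=0$ infinitely often, then $v\in T(G)$.

Otherwise, note that $q(u_n)$ cancels, so $k_n$ is a positive multiple of $f(\xi_n)-f(\xi_n')$ with $\xi_n,\xi_n'\in Q$. Apply Proposition 3.1(ii) to $(\xi,\xi')\mapsto f(\xi)-f(\xi')$. Along a subsequence, $r_n:=\|k_n\|\to r\in[0,\infty]$ and $k_n/r_n\to k\in K\cap\mathbb S$.

If $r<\infty$, then $v-rk\in T(G)$. If $r=\infty$, then $z_n'/r_n\to-k$, which is excluded under (A2). In that case also $z_n'+(1-s/r_n)k_n\to v-sk$ for all $s\ge0$, so $v\in R$. We have shown that

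$$T(H)\setminus R\subseteq T(G)+K, \tag{11}$$

and that under (A2) the set $R$ can be deleted from (11).

By (11), a point of $\operatorname{Min}_KT(H)\setminus R$ lies in $T(G)$, and it is minimal there. Conversely, let $v\in\operatorname{Min}_KT(G)\setminus R$ and $w\in T(H)\cap(v-K)$. Then $w\notin R$, so $w\in w'+K$ for some $w'\in T(G)$. Minimality of $v$ forces $w'=v=w$. Under (A2), the same argument applies with $R$ replaced by $\emptyset$. □

In the next example the cone has no compact base, and both (A1) and (A2) fail.

**Example 5.1** Let $Y=C[-1,1]$, ordered by the cone $K$ of nonnegative functions. Take $U=\mathbb R$, $W=\mathbb R^3$, $p(x,u)=x$, $m=1$, $u_0=0$, $y_0=0$, and

$$f(x)(s)=e^{x_1s}-1-x_2(1+s)+x_3,\qquad X(u)=\{x\in[0,|u|]^2\times[0,1]:x_1x_2=0\}.$$

Write $\iota(s)=s$. On the branch $x_2=0$, evaluation at $s=1$ shows that $\rho_nx_{1,n}$ is bounded along any convergent $(H+K)$-sequence. This branch contributes $\mathbb R_+\iota+K$ to $T(H+K)$. The branch $x_1=0$ contributes the closure of $K-\mathbb R_+(1+\iota)$. Hence

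$$T(H+K)=(\mathbb R_+\iota+K)\cup\{y:y(-1)\ge0\}.$$

It follows that $R=\{y:y(-1)\ge0\}$ and $\operatorname{Min}_KT(H+K)=\{a\iota:a>0\}$.

No minimal point dominates $0$, so (A1) fails. Also $-(1+\iota)\in T^\infty(H)$, so (A2) fails. Nevertheless, Theorem 5.1 shows that the minima $v$ of $T(G)$ with $v(-1)<0$ are exactly the functions $a\iota$, $a>0$.

We now determine exactly which Denjoy–Carleman classes can replace a compact base.

**Theorem 5.2** *Let $K\ne\{0\}$ be a closed convex pointed cone in a Banach space $Y$, and let $M$ be a positive logarithmically convex sequence. The following are equivalent.*

(i) *$K$ has a compact convex base, or $M$ satisfies (3).*

(ii) *Formula (2) holds for every problem (10) with $f\in C^M$ satisfying (Q), at every $y_0\in G(u_0)$, for all $m$, all $v_1,\dots,v_{m-1}$ and both types.*

(iii) *For every $f:\mathbb R^2\to Y$ of class $C^M$, the map $H(u)=f([0,1],u)$ satisfies*

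$$\operatorname{Min}_KV^1(H,u_0,y_0)=\operatorname{Min}_KV^1(G,u_0,y_0)$$

*whenever $y_0\in G(u_0)$ and $V^{\infty(1)}(H,u_0,y_0)\cap(-K)=\{0\}$.*

*Proof* Assume (i). The sets $H(u)$ are compact for $u$ in a neighborhood $N$ of $u_0$. For suitable $N$, one of the two parts of Proposition 3.1 shows that $H(N)$ is conically $K$-compact. Theorem 4.1 gives (ii) and (iii).

Suppose that (i) fails. Then there are $k_n\in K\cap\mathbb S$ with no convergent subsequence. Use construction (9) with $A=Y$ and $d_n=-k_n$. By the proof of Theorem 4.3, both (ii) and (iii) fail once the functions $b_n$ are chosen so that $f\in C^M$.

The numbers $\mu_j=M_{j-1}/(jM_j)$, $j\ge1$, are nonincreasing and summable. For fixed $n$, put $a_0=\eta$ and $a_j=\min\{\eta,\mu_j\}$. Choose $\eta>0$ so small that $\sum_ja_j$ is less than the length of $I_n$. We have $a_j=\mu_j$ for all large $j$, and $\mu_1\cdots\mu_j=M_0/(j!M_j)$. Translating the function of Lemma 2.2 and multiplying it by a small constant, we obtain a nonzero smooth $b_n\ge0$, supported in $I_n$, with

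$$|b_n^{(j)}|\le2^{-n}\,2^j\,j!\,M_j/M_0\qquad(j\ge0).$$

So (9) has the form $f(x,u)=f_0(u)+xf_1(u)$, where the series defining $f_0$ and $f_1$ converge uniformly with all their derivatives. For some constant $c$ we have $\|f_i^{(j)}\|\le c\,2^jj!M_j$ for all $j$. Since $M_j\le(M_0/M_1)M_{j+1}$, it follows that $f\in C^M$. □

**Remark 5.1** If $Y$ is separable, the counterexample can be made to satisfy (A1) as well. Write $K=\{z:\ell_i(z)\ge0\text{ for all }i\in\mathbb N\}$ with $\ell_i\in Y^*$. Put $\varphi_n=\ell_1+\dots+\ell_n$ and $P=T(H+K)$.

Suppose first that $\inf_{K\cap\mathbb S}\varphi_n=0$ for every $n$, and choose $k_n\in K\cap\mathbb S$ with $\varphi_n(k_n)<1/n$. Then $\ell_i(k_n)\to0$ for each $i$, so by pointedness no subsequence of $(k_n)$ converges. Each $w\in P$ is a limit of points $s_j(y-\delta k_{n_j})+\kappa_j$ with $s_j\ge0$, $\kappa_j\in K$ and $n_j\to\infty$. A functional with $\ell_i(y)>0$ shows that $(s_j)$ is bounded. For a cluster point $s$, all the $\ell_i(w-sy)$ are nonnegative. Hence $P=\mathbb R_+y+K$, which has the domination property.

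Otherwise some $\varphi=\varphi_n$ satisfies $\varphi(k)\ge c\|k\|$ on $K$, with $c>0$. Choose $y$ near a unit vector of $\ker\varphi$ with $\varphi(y)>0$, and require also $\delta\|\varphi\|<\varphi(y)$. Then $\varphi\ge0$ on the closed set $P$, so every decreasing net in $P$ is Cauchy and converges to a lower bound in $P$. Zorn's lemma gives (A1), as in the Bishop–Phelps lemma.

Finally, the boundedness and the finite number of variables are both essential in Theorem 5.1.

**Example 5.2** Let $K\neq\{0\}$ have no compact convex base, and take $y,\delta,k_n$ as in the proof of Theorem 5.2. For $n\ge1$ put $c_{2n}=2^{-n}(y-\delta k_n)$ and $c_{2n+1}=2^{-n}y$. The map

$$f(\xi)=\sum_{j\ge2}c_j\,\frac{\sin\pi(\xi-j)}{\pi(\xi-j)}$$

is real-analytic on $\mathbb R$, with $f(0)=0$ and $f(j)=c_j$ for $j\ge2$. Let $p(x,u)=x$, $X(1/n)=\{2n,2n+1\}$, and $X(u)=\{0\}$ for all other $u$. The computation in Theorem 4.3 shows that (A2) holds, $R=\emptyset$, $T(H)=\mathbb R_+y$ and $T(G)=\{0\}$. So the compact set $Q$ cannot be dropped.

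Next take $W=Y$, the identity as objective, and the map $F$ of (9) as constraint map. The objective is linear and all feasible sets lie in one compact set, yet (1) and (2) fail. So $\mathbb R^d$ cannot be replaced by an infinite-dimensional space.

## 6 Conclusion

The sensitivity formulas of Anh and Khanh remain valid when the compact base is replaced by conical compactness of the efficient values. Without (A1) or (A2), the two sets of minima can differ only inside the explicit set $R$. For problems of the form (10) satisfying (Q), quasianalyticity provides the required compactness for every closed convex pointed cone in a Banach space. If the cone has no compact base, no non-quasianalytic Denjoy–Carleman class suffices.

Like (1), our Pareto formulas describe minima of $T(G)$ rather than the whole set. We have not addressed the separate question of computing $T(H)$ from variational sets of the constraint map.
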